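\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{titlepage}
\begin{center}
{\LARGE\bf Short Proofs of (Non-)Universality for\\[2mm]
Regular One-Cut Restricted Trace Ensembles}\\[1cm]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
\centerline{\bf Abstract}
\medskip

Akemann and Vernizzi related the correlation functions of a Hermitian random
matrix with $\Tr M^{2p}$ held fixed to those of the unconstrained model, and
deduced the sine-law at the origin. We give a one-page proof of their
finite-$n$ relation and of the limit, for all $p$ and all $k$-point functions,
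with locally uniform convergence. The constraint multiplies the terms of a
geometrically bounded series by numbers in $[0,1]$ that tend to one, so
dominated convergence applies. No Laplace inversion or $1/n$-expansion is
needed. For regular one-cut polynomial potentials we obtain their non-universal
two-point resolvent by Gaussian conditioning. The lemma that justifies the
conditioning also gives the sine-law for these potentials at every interior
point of the spectrum. The only large-$n$ results we quote are the sine-law and
the central limit theorem of the unconstrained model.
\end{titlepage}

\section{Introduction}

Many eigenvalue correlations of the canonical ensemble
${\cal P}(M)\sim\exp[-n\Tr V(M)]$ of Hermitian $n\times n$ matrices forget the
potential $V$ as $n\to\infty$. A natural test of this universality is to
replace the exponential weight by the constraint
${\cal P}_\delta(M)\sim\delta(A^2-\frac1n\Tr V(M))$. This restricted trace
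ensemble (RTE) goes back to Rosenzweig and Bronk for quadratic $V$ (see
\cite{Mehta}) and was studied for other potentials in \cite{ACMV,ACMVII}.

Akemann and Vernizzi \cite{AV} found that the outcome depends on the scale. In
the macroscopic limit the connected two-point resolvent acquires a term that
depends on $V$. They computed it from loop equations, assuming a one-cut
solution and an expansion in $1/n^2$. In the microscopic limit the constraint
leaves no trace. Their main result is an exact relation between the $k$-point
functions of the two ensembles for $V(M)=M^{2p}$, together with its
consequence, the sine-law at the origin. They conjectured that the sine-law
persists for more general potentials.

The derivation in \cite{AV} inverts a Laplace transform and then expands a
quotient of $\Gamma$-functions inside a sum whose length grows with $n$. Only
the first correction is examined, and G\"otze and Gordin \cite{GG} regard the
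argument as heuristic. They prove pointwise convergence in the whole bulk for
$p=1$, using Fourier inversion and asymptotics of Hermite functions in the
complex plane. The radial decomposition used in \cite{GGL,LZ}, also for $p=1$,
is more elementary, but gives convergence only after integration against a test
function. We know of no earlier complete proof of the pointwise statement for
$p>1$.

Our proof keeps one idea of \cite{AV}, the use of homogeneity term by term.
Applied directly to the Vandermonde determinant, it gives the finite-$n$
relation without any transform. We then observe that the factors by which the
two ensembles differ lie in $[0,1]$, so there is no need to expand them.
Cauchy's estimate supplies a summable majorant, and the two ensembles are
compared without any asymptotics of orthogonal polynomials.

For other potentials we view the RTE as the canonical ensemble conditioned on
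$\Tr V(M)$, as was done in \cite{GG} for $p=1$. Conditioning a Gaussian family
on one of its members subtracts a term of rank one from the covariance. This
mechanism is classical in statistical mechanics \cite{LPV}; see \cite{CV} for a
recent treatment of independent variables under a constraint. For regular
one-cut potentials it produces the non-universal term at once. To justify it we
need one estimate on the density of $\Tr V(M)$. We obtain this by integration
by parts, a method applied to linear eigenvalue statistics by Angst, Herry,
Malicet and Poly \cite{AHMP}. Our version allows $k$ eigenvalues to be held
fixed, and thereby also proves the conjecture of \cite{AV} for regular one-cut
potentials.

Section \ref{macro} treats the macroscopic limit and section \ref{micro} the
microscopic one. The proof of the main result of \cite{AV} is subsection
\ref{mono}, which uses neither section \ref{macro} nor the appendix.
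Throughout, $\Delta$ is the Vandermonde determinant, $\av{\cdot}$ and
$\av{\cdot}_\delta$ are the canonical and RTE averages, and $\delta(x)$ stands
for the limit of ${\bf 1}_{|x|<\eps}/2\eps$ at fixed $n$. Positive constants
$c,C$ do not depend on $n$.

\section{The macroscopic limit: Gaussian conditioning}\label{macro}

Let $V$ be a real polynomial of even degree at least two, with positive leading
coefficient. Its equilibrium density $\sigma$ is the probability density for
which
\begin{equation}\label{EL}
V(\lam)-2\int\log|\lam-\mu|\,\sigma(\mu)\,d\mu
\end{equation}
is minimal at every point of the support. We call $V$ {\em regular one-cut} if
the support is an interval $[a_-,a_+]$, the density there is
$\sqrt{(a_+-\lam)(\lam-a_-)}$ times a polynomial without zeros on $[a_-,a_+]$,
and (\ref{EL}) is minimal nowhere else. We make the one-cut ansatz of \cite{AV}
precise as follows.
\begin{quote}
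{\bf (H)} For some $\alpha>0$ the potential $\alpha V$ is regular one-cut, and
its equilibrium density satisfies $\int V\sigma=A^2$.
\end{quote}
Multiplying $V$ and $A^2$ by $\alpha$ does not change the RTE, so we take
$\alpha=1$. We write
\[
X_h=\Tr h(M)-n\int h\,\sigma ,\qquad T=X_V=\Tr V(M)-nA^2 .
\]
The canonical weight is a function of $T$ alone. Hence the RTE is the canonical
ensemble conditioned on $T=0$.

We recall the canonical central limit theorem (\cite{Joh}, and
\cite[Theorems 1 and 2]{BLS} for the present hypotheses). Parametrize the
support by $\lam=\frac12(a_++a_-)+\frac12(a_+-a_-)\cos\vartheta$, expand
functions on it as $h=\sum_{j\ge0}h_j\cos j\vartheta$, and put
\[
Q(h,\tilde h)=\frac14\sum_{j\ge1}j\,h_j\tilde h_j .
\]
For smooth real functions $h$ the variables $X_h$ converge jointly in law to
centred Gaussians with covariance $Q$. If $h$ is also bounded, then
\begin{equation}\label{CLT}
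\av{e^{X_h}}\longrightarrow e^{Q(h,h)/2}.
\end{equation}
The limiting variance of $T$ is $B=Q(V,V)$, which is positive because $V$ is
not constant.

\subsection{Conditioning on the trace}

Convergence in law does not by itself allow us to condition on a single value
of $T$. The missing estimate is the following, proved in the appendix.

\begin{lemma}\label{lem}
Fix $k\ge0$, $R>0$, a real polynomial $V$ of even degree at least two with
positive leading coefficient, and a smooth real $h$ with $h,h',h''$ bounded.
For $\lam_1,\dots,\lam_k\in[-R,R]$ put $q(x)=\prod_i(x-\lam_i)$, and let
$y\in\R^{n-k}$ have density proportional to
\begin{equation}\label{nu}
\Delta(y)^2\prod_j q(y_j)^2\,e^{h(y_j)-nV(y_j)} .
\end{equation}
For $n\ge n_0(k,V)$ the sum $\sum_jV(y_j)$ has a density $f$ with
\[
f(t)\le C,\qquad |f(t)-f(t')|\le C|t-t'|^{1/2},
\]
where $C$ is independent of $n$ and of the $\lam_i$.
\end{lemma}

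Thus, whenever translates of these sums converge in law to a Gaussian, their
densities converge pointwise to its density. Indeed, the value of each density
at a point is uniformly close to its average over a short interval.

Take $k=0$, and let $f_h$ be the density of $T$ in the canonical ensemble
reweighted by $e^{X_h}$. Bayes' formula reads
\begin{equation}\label{bayes}
\av{e^{X_h}}_\delta=\av{e^{X_h}}\,\frac{f_h(0)}{f_0(0)} .
\end{equation}
By (\ref{CLT}) for $2h$, the variables $e^{X_h}$ are bounded in $L^2$. The
central limit theorem therefore gives
$\av{e^{X_h+isT}}/\av{e^{X_h}}\to e^{isQ(h,V)-Bs^2/2}$ for real $s$, and the
lemma turns this into
\begin{equation}\label{LLT}
f_h(0)\longrightarrow(2\pi B)^{-1/2}e^{-Q(h,V)^2/2B}.
\end{equation}
Inserting this in (\ref{bayes}) we find
\begin{equation}\label{schur}
\av{e^{X_h}}_\delta\longrightarrow
\exp\frac12\Big(Q(h,h)-\frac{Q(h,V)^2}{B}\Big).
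\end{equation}
Since this holds for all real multiples of $h$, the moments converge too. By
polarization, the RTE covariance of $\Tr h(M)$ and $\Tr\tilde h(M)$ tends to
\begin{equation}\label{cov}
Q(h,\tilde h)-Q(h,V)\,Q(\tilde h,V)/B .
\end{equation}

\subsection{The two-point resolvent}

It remains to evaluate $Q(h,V)$. The function (\ref{EL}) is constant on the
support, and
$\log|\cos\vartheta-\cos\vartheta'|
=-\log2-\sum_{j\ge1}\frac2j\cos j\vartheta\cos j\vartheta'$.
Hence $V_j=-\frac4j\int\cos(j\vartheta)\,\sigma(\lam)\,d\lam$ for $j\ge1$, and
\begin{equation}\label{QV}
Q(h,V)=h_0-\int h\,\sigma=\int h\,(\omega-\sigma),\qquad
\omega(\lam)=\frac1{\pi\sqrt{(a_+-\lam)(\lam-a_-)}} .
\end{equation}
For non-real $z$ let $r_z(\lam)=1/(z-\lam)$, and set
\[
G_0(z)=\int r_z\,\sigma,\qquad
\phi(z)=\int r_z\,\omega=\frac1{\sqrt{(z-a_-)(z-a_+)}} .
\]
Then $Q(r_z,V)=\phi(z)-G_0(z)$, while $Q(r_z,r_w)$ is the canonical two-point
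resolvent \cite{AJM},
\[
G_0^{can}(z,w)=
\frac{\phi(z)\phi(w)\big[(z-a_-)(w-a_+)+(z-a_+)(w-a_-)\big]-2}{4(z-w)^2}.
\]
Applying (\ref{cov}) to the real and imaginary parts of $r_z$ and $r_w$, we
arrive at the formula of \cite{AV}.

\begin{theorem}\label{thmacro}
Assume {\rm(H)}, normalized to $\alpha=1$. For non-real $z$ and $w$,
\[
\lim_{n\to\infty}\Big\langle\Tr\frac1{z-M}\,\Tr\frac1{w-M}
\Big\rangle_{\delta,\,conn}
=G_0^{can}(z,w)-\frac{(G_0(z)-\phi(z))(G_0(w)-\phi(w))}{B},
\]
where $B=\int V(\omega-\sigma)>0$.
\end{theorem}

The first term depends only on the endpoints. Given these, the second
determines the $V_j$, $j\ge1$, up to a common factor, so it is not universal.
The integral printed for $B$ in \cite{AV} has the opposite sign. This appears
to be a misprint: $B$ is a variance, and for monomials it is the value
$B=1/2p$ that reproduces the formula quoted there from \cite{ACMVII}.

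In \cite{AV} the higher planar resolvents are generated by differentiating with
respect to an auxiliary potential $W$, on the assumption that the
$1/n^2$-expansion exists and may be differentiated. We do not prove that
assumption, and none of our theorems uses it. If it is granted, the recursion
also takes a short form. The planar density is the canonical one for
$W+\alpha V$. A variation $\delta W=h$ changes $\int V\sigma$ by
$-Q(V,h+V\delta\alpha)$, which must vanish. So each constrained insertion of
$h$ is the canonical insertion of $h-V\,Q(h,V)/Q(V,V)$.

\section{The microscopic limit: the sine-law}\label{micro}

For $\lam=(\lam_1,\dots,\lam_k)$ and $n>k$, the $k$-point functions $\rho(\lam)$
and $\rho_\delta(\lam)$ are the joint densities of $k$ unordered eigenvalues in
the two ensembles, multiplied by $n!/((n-k)!\,n^k)$. If $P_j$ are the
orthonormal polynomials of the weight $e^{-nV}$, then \cite{Mehta}
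\begin{equation}\label{det}
\rho(\lam)=\det_{1\le i,j\le k}K_n(\lam_i,\lam_j),\qquad
K_n(x,x')=\frac1n\,e^{-\frac n2(V(x)+V(x'))}\sum_{j<n}P_j(x)P_j(x').
\end{equation}
Put $\sinc z=\sin(\pi z)/\pi z$. For regular one-cut $V$ and $a_-<\xi<a_+$, the
canonical sine-law (\cite{BZ}, proved in \cite{PS,DKMVZ}) states that
\begin{equation}\label{sine}
\frac1{\sigma(\xi)}\,
K_n\Big(\xi+\frac z{n\sigma(\xi)},\,\xi+\frac{z'}{n\sigma(\xi)}\Big)
\longrightarrow\sinc(z-z'),
\end{equation}
uniformly for bounded real $z,z'$. This covers $V(x)=x^{2p}$ at $\xi=0$, the
case that is also taken as known in \cite{AV}.

\subsection{Monomial potentials}\label{mono}

We compare the RTE for $M^{2p}$ with the canonical ensemble for $gM^{2p}$. For
a vector $y$ of any length put $S(y)=ng\sum_jy_j^{2p}$. The two eigenvalue
weights are then $\Delta^2\delta(t-S)$ and $\Delta^2e^{-S}$, where $t=n^2gA^2$.
We abbreviate
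\[
N=\frac{n^2}{2p},\qquad b_l=\frac{k+l}{2p}.
\]

\paragraph{Finite $n$.}
Call the remaining eigenvalues $y\in\R^{n-k}$, and split
$\Delta(\lam,y)^2=\sum_lD_l(\lam,y)$ into parts homogeneous of degree $l$ in
$\lam$. Here $0\le l\le k(2n-k-1)$, so that $N-b_l\ge(n-k)^2/2p$. Since $D_l$
has degree $n(n-1)-l$ in $y$, scaling $y$ gives
\[
\int D_l\,\delta(\tau-S(y))\,dy
=\frac{\tau_+^{\,N-b_l-1}}{\Gamma(N-b_l)}\int D_l\,e^{-S(y)}\,dy ,
\]
the constant being fixed by integrating both sides against $e^{-\tau}d\tau$.
The case $k=l=0$ shows that the two partition functions have ratio
$t^{N-1}/\Gamma(N)$. Setting $\tau=t-S(\lam)$ and summing over $l$, we get
\begin{equation}\label{finite}
\rho(\lam)=e^{-S(\lam)}\sum_lc_l(\lam),\qquad
\rho_\delta(\lam)=\sum_l\theta_l(\lam)\,c_l(\lam),
\end{equation}
with the same homogeneous polynomials $c_l$ of degree $l$ in both sums, and
\begin{equation}\label{theta}
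\theta_l(\lam)=\frac{\Gamma(N)}{t^{\,b_l}\,\Gamma(N-b_l)}\,
\Big(1-\frac{S(\lam)}t\Big)_+^{N-b_l-1}.
\end{equation}
This is the finite-$n$ relation of \cite{AV}.

\paragraph{The factors $\theta_l$.}
A change of $A$ only rescales $M$, which does not affect correlations measured
in units of the level spacing. We may therefore take $g=1$ and $t=N$. Fix $R$,
and let $|\lam_i|\le R/n$ with $n$ large. The first factor in (\ref{theta}) is
at most one because $(\log\Gamma)'(x)\le\log x$. The second is at most one
because its exponent is positive. Also $S(\lam)=O(1/n)$. Hence, uniformly in
$\lam$,
\begin{equation}\label{key}
0\le\theta_l\le1\quad\mbox{for all }l,\qquad
\theta_l\to1\quad\mbox{for each fixed }l .
\end{equation}

\paragraph{The coefficients $c_l$.}
We need only the crude bound
\begin{equation}\label{nik}
\sum_{j<n}|P_j(w)|^2\le Cn\qquad\mbox{for complex }|w|\le2R/n .
\end{equation}
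It follows from the standard device of replacing the weight by a polynomial
(see \cite{Nevai}). If $\deg P<n$, then
$F(\vartheta)=P(\sin\vartheta)\cos^{n+1}\vartheta$ is a trigonometric
polynomial of degree at most $2n$, and
\[
\int_{-\pi}^{\pi}|F|^2\,d\vartheta=2\int_{-1}^1|P|^2(1-x^2)^{n+1/2}\,dx
\le2\int|P|^2e^{-nx^{2p}}\,dx .
\]
By Parseval and Cauchy--Schwarz,
$|F(\vartheta)|^2\le\frac{4n+1}{2\pi}e^{4n|\vartheta|}\int_{-\pi}^\pi|F|^2$ for
complex $\vartheta$. Take $\vartheta=\arcsin w=O(1/n)$, for which
$\cos^{n+1}\vartheta\to1$, and $P=\sum_{j<n}\overline{P_j(w)}P_j$. This gives
(\ref{nik}).

By (\ref{det}), the polynomial $\sum_lc_l(\lam)\zeta^l$ is the $k\times k$
determinant with entries
$\frac1n\sum_{m<n}P_m(\zeta\lam_i)P_m(\zeta\lam_j)$. By (\ref{nik}) these are
bounded on $|\zeta|=2$, so Cauchy's estimate gives $|c_l(\lam)|\le C2^{-l}$.

\paragraph{The limit.}
From (\ref{finite}), (\ref{key}) and dominated convergence,
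\begin{equation}\label{compare}
\sup_\lam|\rho_\delta(\lam)-\rho(\lam)|
\le C\sum_l2^{-l}\sup_\lam\big|\theta_l(\lam)-e^{-S(\lam)}\big|
\longrightarrow0,
\end{equation}
the suprema being over $|\lam_i|\le R/n$. For $k=1$, eqs.\ (\ref{compare}) and
(\ref{sine}) give $\rho_\delta(0)\to\sigma(0)>0$, so the two level spacings
agree asymptotically. For general $k$ they give the main result.

\begin{theorem}\label{thmain}
Let $V(M)=M^{2p}$ with an integer $p\ge1$, and let $A>0$, $k\ge1$. For all
$n>k$ and $g>0$, the RTE and the canonical ensemble for $gM^{2p}$ are related
by {\rm(\ref{finite})} and {\rm(\ref{theta})}. With the level spacing
$D_\delta=1/(n\rho_\delta(0))$,
\[
\lim_{n\to\infty}(nD_\delta)^k\rho_\delta(z_1D_\delta,\dots,z_kD_\delta)
=\det_{1\le i,j\le k}\frac{\sin\pi(z_i-z_j)}{\pi(z_i-z_j)},
\]
uniformly on compact subsets of $\R^k$.
\end{theorem}

The connected correlators are polynomials in the ordinary ones, so they too
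have the canonical limits.

\subsection{Regular one-cut potentials}\label{general}

We now go beyond \cite{AV}. Assume (H) with $\alpha=1$, fix $\xi\in(a_-,a_+)$,
and let $\lam_i=\xi+z_i/(n\sigma(\xi))$. To obtain a locally uniform limit it
suffices to treat $z=(z_1,\dots,z_k)$ depending on $n$ and converging to some
$z^*$. We may take the $\lam_i$ distinct, since otherwise both correlators
vanish.

Given these $k$ eigenvalues, the others have the canonical distribution
(\ref{nu}) with $h=0$. Denote its average by $\av{\cdot}_\lam$, and the
corresponding density of $T$ by $f^\lam$. Bayes' formula now reads
\begin{equation}\label{bayes2}
\rho_\delta(\lam)=\rho(\lam)\,\frac{f^\lam(0)}{f_0(0)} .
\end{equation}
The quotient is bounded, by Lemma \ref{lem} and (\ref{LLT}). If two coordinates
of $z^*$ coincide, then $\rho(\lam)\to0$ and hence $\rho_\delta(\lam)\to0$.
Otherwise we show that fixing the $\lam_i$ does not change the limiting law of
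$T$. The idea, familiar for determinantal processes \cite{ST,MO}, is that this
removes only $k$ one-particle states, all localized near $\xi$.

Let ${\cal H}\subset L^2(\R)$ be the space of functions $Pe^{-nV/2}$ with
$\deg P<n$. Its reproducing kernel is $nK_n$. The functions in ${\cal H}$ that
vanish at all $\lam_i$ therefore form the orthogonal complement of the unit
vectors
\[
v_i=\sqrt{n/K_n(\lam_i,\lam_i)}\;K_n(\lam_i,\cdot),\qquad i=1,\dots,k .
\]
Choose a real orthonormal basis $e_1,\dots,e_n$ of ${\cal H}$ whose first $k$
members have the same span as the $v_i$. Fix a real $s$ and put
$U=e^{is(V-V(\xi))}$. Andr\'eief's identity gives
\[
\av{\det U(M)}=\det_{1\le i,j\le n}\int Ue_ie_j,\qquad
\Big\langle\prod_jU(y_j)\Big\rangle_\lam=\det_{k<i,j\le n}\int Ue_ie_j .
\]
The rows of the first matrix have norm at most one. Replacing its first $k$
rows, one at a time, by those of the unit matrix turns the first determinant
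into the second. By Hadamard's inequality the two differ by at most
$\sum_{i\le k}\|(U-1)e_i\|_2$.

By (\ref{sine}) and $\int\sinc^2=1$, the probability densities $v_i^2$
concentrate at $\xi$, so $\|(U-1)v_i\|_2\to0$. The Gram matrix of the $v_i$
tends to $[\sinc(z_i^*-z_j^*)]$. This is invertible, being the Gram matrix of
the functions $e^{2\pi iz_j^*x}$ on $[-\frac12,\frac12]$. So $e_1,\dots,e_k$
are combinations of the $v_i$ with bounded coefficients, and the difference of
the determinants tends to zero. Since also $U(\lam_i)\to1$, we conclude that
$\av{e^{isT}}_\lam-\av{e^{isT}}\to0$.

Lemma \ref{lem} now gives $f^\lam(0)\to(2\pi B)^{-1/2}$. The quotient in
(\ref{bayes2}) tends to one, and we have proved the following.

\begin{theorem}\label{thgen}
Assume {\rm(H)}. For every $\xi\in(a_-,a_+)$ and $k\ge1$,
\[
\lim_{n\to\infty}\frac1{\sigma(\xi)^k}\,
\rho_\delta\Big(\xi+\frac{z_1}{n\sigma(\xi)},\dots,
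\xi+\frac{z_k}{n\sigma(\xi)}\Big)
=\det_{1\le i,j\le k}\frac{\sin\pi(z_i-z_j)}{\pi(z_i-z_j)},
\]
uniformly on compact subsets of $\R^k$.
\end{theorem}

\section{Conclusions}

For monomial potentials, the sine-law of the RTE at the origin follows from the
canonical one by scaling and dominated convergence. For regular one-cut
potentials, Bayes' formula accounts for both large-$n$ regimes. Reweighting by
a macroscopic observable shifts the mean of $\Tr V(M)$ by an amount comparable
to its fluctuations, and this produces the non-universal term. Fixing finitely
many eigenvalues in the bulk does not shift it, and the sine-law survives. We
have not treated critical or multi-cut potentials, nor the existence of the
$1/n^2$-expansion for the higher resolvents.

\appendix
\section{The density of the trace}

We prove Lemma \ref{lem} with the integration by parts formula for densities
from Malliavin calculus (see \cite{Nualart}, and \cite{AHMP} for eigenvalues),
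which we derive below. The vector field is chosen to vanish at the $\lam_i$, so
that the fixed eigenvalues cause no singular terms. Averages and norms refer to
(\ref{nu}), and all constants are uniform in $\lam_i\in[-R,R]$.

Let $m=n-k$, $d=\deg(qV')$ and $Y=\sum_jV(y_j)$, and define
\[
u(x)=\frac{q(x)^2V'(x)}{(1+x^2)^d},\qquad
L=\sum_ju(y_j)\frac{\partial}{\partial y_j},\qquad
J=LY=\sum_j(uV')(y_j)\ge0 .
\]
The rational functions $u$, $uV'$ and $uq'/q$ are bounded on $\R$, and so is
each of their derivatives. For bounded $C^1$ functions $F$ with bounded
gradient, integration by parts gives
\begin{equation}\label{ibp}
\av{LF}=-\av{HF},\qquad
H=\sum_{i,j}\frac{u(y_i)-u(y_j)}{y_i-y_j}
+\sum_j\Big(\frac{2uq'}q+uh'-nuV'\Big)(y_j),
\end{equation}
where the terms with $i=j$ mean $u'(y_j)$. Each difference quotient is an
average of $u'$ and has bounded gradient. Hence $|LH|\le Cn^2$, and likewise
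$|LJ|\le Cn$. Taking $F=H^3$ we get
$\av{H^4}=-3\av{H^2LH}\le Cn^2\av{H^4}^{1/2}$, that is,
\begin{equation}\label{H4}
\|H\|_4\le Cn .
\end{equation}

Next we show that $J$ is rarely small. Let $0<\eta\le\frac12$. The $d$ zeros of
$qV'$ lie in a fixed disc, so $uV'=(qV')^2/(1+x^2)^d\ge c\eta^{2d}$ at distance
at least $\eta$ from their real parts. If $J<c\eta^{2d}m/2$, then more than
$m/2d$ of the $y_j$ must lie in one interval of length $2\eta$. For the other
pairs we use $|y_i-y_j|\le(1+|y_i|)(1+|y_j|)$. On this event, for large $n$,
\[
\Delta(y)^2\le(2\eta)^{\kappa n^2}\prod_j(1+|y_j|)^{2n},
\qquad\kappa=\frac1{8d^2}.
\]
We have $\int(1+|x|)^{2n}q^2e^{h-nV}dx\le e^{Cn}$. The total mass of (\ref{nu})
is at least $e^{-Cn^2}$, by Jensen's inequality on $[0,1]^m$. So the event has
probability at most $\min\{1,(C\eta)^{\kappa n^2}\}$. Once $\kappa n^2\ge10d$
this gives ${\rm Prob}(J<\eps n)\le C\eps^5$ for all $\eps>0$, and therefore
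\begin{equation}\label{J4}
\|1/J\|_4\le C/n .
\end{equation}

By (\ref{H4}) and (\ref{J4}), the variable $\Xi=H/J-(LJ)/J^2$ satisfies
$\|\Xi\|_2\le C$. For a continuous $\chi$ of compact support, apply (\ref{ibp})
to $F=(J+\eps)^{-1}\int_Y^\infty\chi$ and let $\eps\to0$. Dominated convergence
gives $\av{\chi(Y)}=\av{\Xi\int_Y^\infty\chi}$. Thus $Y$ has the density
\[
f(t)=\av{\Xi\,{\bf 1}_{Y\le t}}\le C .
\]
Finally, for $t<t'$, Cauchy--Schwarz and this bound yield
\[
|f(t')-f(t)|\le\|\Xi\|_2\;{\rm Prob}(t<Y\le t')^{1/2}\le C|t'-t|^{1/2},
\]
which completes the proof.

\end{document}
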